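\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathbf M}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dom}{\operatorname{Dom}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Stationary sources for the heat equation]{On the number of stationary sources needed to control the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
(a). Q. S. Zhang showed that a stationary source controls the heat equation exactly if it acts on the whole domain, and fails to do so in a proper subdomain. We show that in many proper subdomains $\omega$ exact control is restored by alternating among finitely many stationary sources. The switching times do not depend on the data and accumulate only at the final time. This is proved for every nonempty open subset of the round sphere or of the square flat torus. On a general smooth domain or compact manifold it is proved for uniform neighborhoods of sets from which waves are observable.

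(b). With switching times independent of the data, two sources never suffice if $\omega$ is not dense. Three suffice if the complement of $\omega$ lies in a sufficiently small interior ball.

(c). In dimension $n\ge2$, the least number of sources is $\lfloor \pi/r\rfloor+2$ for an open cap of radius $r<\pi$ in the unit sphere, and $\lfloor R/r\rfloor+2$ for concentric Euclidean balls of radii $r<R$.
\end{abstract}
\maketitle

\section{Introduction}

This paper is about controls for the heat equation whose dependence on time is as simple as possible. Let $D$ be a smooth domain in a compact Riemannian manifold, or the whole manifold, and let $\omega\subset D$ be open and nonempty. Given $u_0$ and $z$, one looks for a source $g$, supported in $\omega$, such that
\begin{equation}\label{cp}
\begin{cases}
\Delta u-\partial_t u=g &\text{in } D\times(0,T),\\
u=0 &\text{on }\partial D\times(0,T),\\
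u(\cdot,0)=u_0,\quad u(\cdot,T)=z.
\end{cases}
\end{equation}
If $g$ may be any function in $L^2(\omega\times(0,T))$, then $z=0$ can be reached from every $u_0\in L^2(D)$, by \cite{LR} and \cite{FI}. At the other extreme is the main theorem of Zhang \cite[Theorem 2.1]{Z}, which may be summarized as follows.

\medskip
{\it Suppose $|\Delta^jz|\le CC_*^j\,j!$ for all $j$, and $T_0<T$ is close to $T$. If $\omega=D$, then for each $u_0\in L^2(D)$ problem \eqref{cp} is solved by a control $g=f(x)\chi_{[T_0,T]}(t)$. A stationary control supported in a proper subdomain cannot in general reach $z=0$.}
\medskip

The control in this theorem takes two values in $L^2(D)$, namely $0$ and $f$, and the moment at which it changes is independent of $u_0$. It is then natural to consider controls
\begin{equation}\label{form}
g(x,t)=f_i(x)\quad\text{for } t\in E_i,
\end{equation}
where $\{E_i\}$ is a finite partition of $(0,T)$ fixed in advance.

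Question 1: Can controls of the form \eqref{form} give exact control from a proper subdomain?

Question 2: If so, how many values $f_i$ are needed?

The closest results known to us are the following. Wang, Yang and Zhang \cite{WYZ} obtain approximate null control, with a bound on the cost, by step functions with finitely many steps. Burq and Moyano \cite[Theorem 4]{BM} obtain exact null control by an infinite sequence of impulses, each with its own spatial profile. Fattorini and Russell \cite{FR} use a fixed profile with an amplitude that depends on the data. Their moment problem needs the reciprocals of the eigenvalues to be summable, which by Weyl's law means dimension one. Biccari and Zuazua \cite{BZ} construct controls with finitely many values for finite dimensional systems, with switching times that depend on the data. We know of no earlier positive answer to Question 1.

We answer Question 1 affirmatively for all subdomains of the sphere and of the square torus, and on a general $D$ under an observability hypothesis for waves. The targets are those of \cite{Z}, and the $f_i$ are smooth and given by a series. As for Question 2, on every $D$ two values fail when $\omega$ is not dense, whatever the partition. This strengthens the negative part of Zhang's theorem in the sharpest possible way, since three values are enough when $D\setminus\omega$ lies in a small interior ball. For spherical caps and concentric balls we find the exact number. We do not decide whether finitely many values suffice for every pair $(D,\omega)$.

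The theorem is stated in Section 2. There its positive part is reduced to an inequality for finitely many functions of the Laplacian, which is then derived from the wave equation. The passage from waves to heat goes back to Russell \cite{Ru}; see also \cite{Mi} and \cite{EZ}. The additional observations are that a whole interval of wave times can be replaced by finitely many functions of the Laplacian, and that the classical chattering approximation \cite{Wa} can be carried out without losing exactness.

The torus is treated in Section 3 by an arithmetic argument. The lower bounds are proved in Section 4 by complex analysis.

\section{A control function with finitely many values}

We first fix notation. $\M$ is a connected compact $n$ dimensional Riemannian manifold without boundary, $d$ is its distance, and $D$ is a smooth connected domain in $\M$ or $D=\M$. Bounded smooth Euclidean domains are included, as they lie in a large flat torus. Let $A=-\Delta$, with the Dirichlet condition if $\partial D\neq\emptyset$, and $\Lambda=\sqrt A$. We write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the norms of $L^2(D)$ and $L^2(\omega)$, and
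\[
\langle f,h\rangle=\int_Dfh,\qquad \omega^r=\{x\in D: d(x,\omega)<r\}.
\]
States and controls are real, supports are taken relative to $D$, and $B_r$ is an open ball. The time $T>0$ is arbitrary. The positive constants $C,c$ may change from line to line.

A \emph{schedule} of size $N$ is a partition of $(0,T)$ into $N$ measurable sets $E_i$. By Duhamel's formula, the control \eqref{form} solves \eqref{cp} if and only if
\begin{equation}\label{duh}
\sum_i\Theta_i(A)f_i=e^{-TA}u_0-z,\qquad
\Theta_i(\lambda)=\int_{E_i}e^{-\lambda(T-t)}dt .
\end{equation}
Let $N(\omega)$ be the least size of a schedule for which \eqref{duh}, with $z=0$, has a solution $f_i\in L^2(D)$ supported in $\omega$ for every $u_0\in L^2(D)$. If there is no such schedule, $N(\omega)=\infty$.

We say that an open set $\omega_0\subset D$ satisfies $(W_L)$ if, for some $C>0$ and $K\ge0$,
\begin{equation}\label{W}
\|e^{-K\Lambda}\psi\|^2\le C\int_{-L}^L\|\cos(t\Lambda)\psi\|_{\omega_0}^2\,dt,\qquad\psi\in L^2(D).
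\end{equation}
Observability of the wave equation from $\omega_0$ in time $2L$ gives \eqref{W} with $K=0$. In particular, by \cite{RT} and \cite{BLR}, it holds with $K=0$ if $D=\M$ and every unit speed geodesic meets $\omega_0$ at some time in $(-L,L)$. For domains with boundary see \cite{BLR}. Inequalities with $K>0$ belong to the control theory of analytic data; see \cite{Al}.

\begin{theorem}\label{thmain}
Let $\omega\subset D$ be open and nonempty.

(a). Assume one of the following.
\begin{enumerate}
\item[(i)] $\omega\supset\omega_0^r$, where $r>0$ and $\omega_0$ satisfies $(W_L)$. Put $m=\lfloor L/r\rfloor+1$.
\item[(ii)] $n\ge2$, and either $D$ is the unit sphere $S^n$ and $R=\pi$, or $D$ is a Euclidean ball of radius $R$. Moreover $\omega\supset B_r$ with $0<r<R$, where in the Euclidean case $B_r$ is concentric with $D$. Put $m=\lfloor R/r\rfloor+1$.
\item[(iii)] $D\setminus\omega\subset B(x_0,\rho)$, where $x_0\in D$ and $20\rho$ is smaller than both the injectivity radius of $\M$ and $d(x_0,\partial D)$. Put $m=2$.
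\item[(iv)] $D=\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$ and $\omega\supset B_r$, $0<r\le1$. Here $m$ is an integer with $m\le C_nr^{-n}$.
\end{enumerate}
Then there is a schedule $E_0,\dots,E_m$, with finitely many switching times in $(0,T')$ for each $T'<T$, which has the following property. For every $u_0\in L^2(D)$ and every $z\in\bigcap_j\Dom(A^j)$ satisfying, with some constants $C,C_*$,
\begin{equation}\label{target}
\|A^jz\|\le CC_*^j\,j!,\qquad j=0,1,2,\dots,
\end{equation}
there are $f_0,\dots,f_m\in C^\infty(\overline D)$, supported in $\omega$, such that \eqref{form} solves \eqref{cp}. They depend linearly on $(u_0,z)$, have sum zero, and are given by \eqref{formula} below. In particular $N(\omega)\le m+1$.

(b). If $\omega$ is not dense in $D$, then $N(\omega)\ge3$. If in addition (iii) holds, then $N(\omega)=3$.

(c). In the setting of (ii),
\[
N(B_r)=\lfloor R/r\rfloor+2 .
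\]
On $S^n\subset\mathbb R^{n+1}$, with $B_r$ centered at $(0,\dots,0,1)$, the single datum $u_0=e^{x_1}\cos x_2$ cannot be driven to $0$ from $B_r$ with any smaller schedule. In the setting of (iv), $N(B_r)\ge\lfloor\pi/r\rfloor+2$.
\end{theorem}

\begin{remark}
Condition \eqref{target} is the $L^2$ form of the condition in \cite{Z}, with $\Delta^jz=0$ on $\partial D$ understood. For $\omega=D$, any $T_0\in[0,T)$ and any $z\in\Dom(A)$, equation \eqref{duh} gives the control $f\chi_{[T_0,T]}$ at once:
\[
f=\frac{A}{1-e^{-\tau A}}\,(e^{-TA}u_0-z),\qquad\tau=T-T_0,
\]
where the quotient is $1/\tau$ on $\ker A$. This is classical in inverse source problems; cf.\ \cite{Run}. Thus $N(D)=1$. The geometric series for the quotient involves all multiples of $\tau$, and not only the times $2^k\tau$ printed in \cite[(2.3)]{Z}. No result of \cite{Z} is used below.
\end{remark}

We use three standard tools. The first is finite propagation speed: $\cos(t\Lambda)$ enlarges supports by at most $|t|$. As in \cite{CGT}, if $F$ is an even Schwartz function with $\widehat F$ supported in $[-\eps,\eps]$, or if $F(\mu)=\cos t\mu$ with $|t|\le\eps$, then $F(\Lambda)$ enlarges supports by at most $\eps$. Hence, for open $U\subset D$,
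\begin{equation}\label{local}
\|F(\Lambda)\psi\|_U\le \sup|F|\;\|\psi\|_{U^\eps}.
\end{equation}

The second is the spectral inequality \cite{JL}, \cite{LZ}. For each nonempty open $U\subset D$ there are $C,K$ such that
\begin{equation}\label{spec}
\|\phi\|\le Ce^{K\mu}\|\phi\|_U
\end{equation}
whenever $\phi$ is a sum of eigenfunctions of $A$ with eigenvalues at most $\mu^2$.

Third, for each $\eps>0$ there is an even Schwartz function $Q$ with
\begin{equation}\label{Q}
\operatorname{supp}\widehat Q\subset[-\eps,\eps],\qquad ce^{-|\mu|^{1/2}}\le Q(\mu)\le Ce^{-|\mu|^{1/2}}.
\end{equation}
Indeed, take a real even function $\beta\ne0$ of Gevrey order $3/2$ supported in $[-\eps/2,\eps/2]$, so that $|\widehat\beta(\mu)|\le Ce^{-c|\mu|^{2/3}}$. Then $Q=\widehat\beta^{\,2}*e^{-|\cdot|^{1/2}}$ satisfies \eqref{Q}, because $|\cdot|^{1/2}$ is subadditive.

\begin{remark}
If $\omega$ is not dense, infinitely many switches are unavoidable. Suppose $u(T)=0$ and $g=f$ on $(T-\tau,T)$. Then $f=\frac{A}{e^{\tau A}-1}u(T-\tau)$, so the part of $f$ with eigenvalues above $\mu^2$ is $O(e^{-\tau\mu^2/2})$. Since $f$ vanishes on an open set, \eqref{spec} gives $f=0$, and so $u(T-\tau)=0$. With finitely many switches we would arrive at $u_0=0$.
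\end{remark}

Part (a) rests on the next lemma. Call a real continuous function $\Phi$ on $[0,\infty)$ \emph{admissible} if there is a real $k\in L^\infty(0,\infty)$ with $\Phi(\lambda)=\int_0^\infty e^{-s\lambda}k(s)\,ds$ for all large $\lambda$. Continuous functions with compact support are admissible, with $k=0$.

\begin{lemma}[main lemma]\label{lemain}
Let $w(\lambda)=e^{-b\lambda^\alpha}$ with $b>0$ and $\frac12\le\alpha<1$. Let $\omega_1$ be open with $\omega_1^{2\eps}\subset\omega$ for some $\eps>0$. Suppose that $\Phi_1,\dots,\Phi_m$ are admissible and
\begin{equation}\label{obs}
\|w(A)\psi\|\le C_0\sum_{i=1}^m\|\Phi_i(A)\psi\|_{\omega_1},\qquad\psi\in L^2(D).
\end{equation}
Then the conclusion of Theorem \ref{thmain}(a) holds with this $m$. It even holds for all $z\in\Dom(e^{(b+1)A^\alpha})$.
\end{lemma}

\begin{proof}
There are three steps.

\smallskip
{\it Step 1. Restriction to the time interval $(0,T)$.}
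Let $X$ be the Banach space of real continuous $\Psi$ on $[0,\infty)$ such that $\Psi/w\to0$ at infinity, with norm $\sup|\Psi|/w$. Put $e_s(\lambda)=e^{-s\lambda}$. Since $\alpha<1$, the map $s\mapsto e_s$ is continuous from $(0,\infty)$ to $X$.

The integrals $\int_{T/2}^Th(s)e_s\,ds$ with $h$ continuous are dense in $X$. To see this, write a functional that annihilates them as $\Psi\mapsto\int\Psi w^{-1}d\sigma$, with $\sigma$ a finite signed measure. The function $s\mapsto\int e_sw^{-1}d\sigma$ is analytic for $s>0$ and vanishes on $[T/2,T]$. So $\sigma=0$ by uniqueness for the Laplace transform.

Let $k_i$ be the kernel of $\Phi_i$. The function $\Phi_i(\lambda)-\int_0^Te^{-s\lambda}k_i(s)ds$ is continuous and $O(e^{-T\lambda})$, so it lies in $X$. Put $\delta=1/(4mC_0)$. By the density just proved, there are real $h_i\in L^\infty(0,T)$ with
\begin{equation}\label{step1}
\Big|\Phi_i(\lambda)-\int_0^Te^{-s\lambda}h_i(s)\,ds\Big|\le\delta w(\lambda),\qquad\lambda\ge0 .
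\end{equation}

{\it Step 2. The schedule.}
Choose $\gamma>0$ so small that the functions
\[
p_0=\frac{1-\gamma(h_1+\dots+h_m)}{m+1},\qquad p_i=p_0+\gamma h_i\quad(1\le i\le m)
\]
are nonnegative. Their sum is $1$. Divide each $(2^{-j-1}T,2^{-j}T]$, $j\ge0$, into finitely many intervals $I$ such that
\[
\|e_s-e_{s'}\|_X\le\frac{\gamma\delta}{2T},\qquad s,s'\in I.
\]
Divide each $I$ into consecutive intervals $I_0,\dots,I_m$ of lengths $|I_i|=\int_Ip_i$. Let $S_i$ be the union of all the $I_i$, and $E_i=\{t\in(0,T):T-t\in S_i\}$. The switching times accumulate only at $T$.

For $1\le i\le m$, the function $\chi_{S_i}-\chi_{S_0}-\gamma h_i$ is bounded by $2$ and has integral zero on every $I$. Its integral against $e^{-s\lambda}$ over $I$ is therefore at most $|I|\gamma\delta w(\lambda)/T$ in modulus. Summing over $I$ and using \eqref{step1}, we get
\[
|\gamma^{-1}(\Theta_i-\Theta_0)-\Phi_i|\le2\delta w\quad\text{on }[0,\infty).
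\]
Since $2\delta mC_0=\frac12$, the resulting error in \eqref{obs} can be absorbed on the left:
\begin{equation}\label{obs2}
\|w(A)\psi\|\le\frac{2C_0}\gamma\sum_{i=1}^m\|(\Theta_i-\Theta_0)(A)\psi\|_{\omega_1}.
\end{equation}

{\it Step 3. The values.}
Define $\mathcal B:L^2(\omega_1)^m\to L^2(D)$ by
\[
\mathcal Bv=\sum_{i=1}^m(\Theta_i-\Theta_0)(A)v_i .
\]
Then $\|\mathcal B\|^2\le mT^2$, and \eqref{obs2} gives $\|w(A)\psi\|\le C\|\mathcal B^*\psi\|$. By duality (Douglas' lemma \cite{Do}), the range of $\mathcal B$ contains that of $w(A)$.

Condition \eqref{target} implies $z\in\Dom(e^{A/(2C_*)})\subset\Dom(e^{(b+1)A^\alpha})$. For any $z$ in the latter space, \eqref{Q} shows that
\[
y=Q(\Lambda)^{-1}(e^{-TA}u_0-z)
\]
is in the range of $w(A)$. Hence $y=\mathcal Bv$ for a unique $v\perp\ker\mathcal B$. With $\kappa=1/(mT^2)$, the formula for the control is
\begin{equation}\label{formula}
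\begin{gathered}
v=\kappa\sum_{k=0}^\infty(1-\kappa\mathcal B^*\mathcal B)^k\mathcal B^*y,\\
f_i=Q(\Lambda)v_i\quad(1\le i\le m),\qquad f_0=-(f_1+\dots+f_m).
\end{gathered}
\end{equation}
The series is the usual Landweber iteration. Its partial sums are $v-(1-\kappa\mathcal B^*\mathcal B)^kv$, which converge to $v$ by the spectral theorem. The $f_i$ lie in every $\Dom(A^j)$, so they are smooth up to the boundary. Their supports are within distance $\eps$ of $\omega_1$, hence in $\omega$. Finally,
\[
\sum_{i=0}^m\Theta_i(A)f_i=Q(\Lambda)\mathcal Bv=e^{-TA}u_0-z,
\]
which is \eqref{duh}.
\end{proof}

\begin{lemma}\label{lewave}
If \eqref{W} holds and $L\le mr$, then, with $\omega_1=\omega_0^r$,
\begin{equation}\label{fold}
\|e^{-K\Lambda}\psi\|\le C\sum_{j=0}^{m-1}\|\cos(jr\Lambda)\psi\|_{\omega_1},\qquad \psi\in L^2(D).
\end{equation}
For any open $\omega_1$, inequality \eqref{fold} implies \eqref{obs} for $m$ admissible functions, with $\alpha=\frac12$.
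\end{lemma}

\begin{proof}
Put $a(t)=\|\cos(t\Lambda)\psi\|_{\omega_0}$ and let $0\le\tau\le r$. By \eqref{local}, $a(\tau)\le\|\psi\|_{\omega_1}$. For $j\ge1$, the identity
\[
\cos((jr+\tau)\Lambda)=2\cos(\tau\Lambda)\cos(jr\Lambda)-\cos((jr-\tau)\Lambda)
\]
and \eqref{local} give $a(jr+\tau)\le2\|\cos(jr\Lambda)\psi\|_{\omega_1}+a(jr-\tau)$. By induction, $a(t)$ is at most twice the sum in \eqref{fold} for $|t|\le mr$. This proves \eqref{fold}.

Replacing $\psi$ by $e^{-mr\Lambda}\psi$ in \eqref{fold} gives \eqref{obs} with $b=K+mr$ and the functions $\Re e^{-(m+\ii j)r\sqrt\lambda}$, $0\le j<m$. These are admissible by the subordination formula
\[
e^{-\zeta\sqrt\lambda}=\int_0^\infty e^{-s\lambda}\,\frac{\zeta\, e^{-\zeta^2/(4s)}}{2\sqrt\pi\,s^{3/2}}\,ds,\qquad|\arg\zeta|<\frac\pi4,
\]
whose kernel is bounded in $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}(a), cases (i)--(iii)]
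(i). Since $mr>L$, we can apply Lemma \ref{lewave} with $r_1=L/m<r$ in place of $r$. Then we apply Lemma \ref{lemain} with $2\eps=r-r_1$.

(ii). We claim that $B_\eps$ satisfies $(W_L)$ for all small $\eps>0$ and all $L>R$. Granting this, we use (i) with $\omega_0=B_\eps$, $L=R+\eps$ and $r-\eps$ in place of $r$. For small $\eps$ we have $\lfloor(R+\eps)/(r-\eps)\rfloor=\lfloor R/r\rfloor$, as required.

Ingham's inequality \cite{In} states that
\[
\int_{-L}^L\Big|\sum_k c_ke^{\ii\mu_kt}\Big|^2dt\ge c\sum_k|c_k|^2
\]
if $L>R$ and the increasing sequence $\mu_k$ has gaps at least $\pi/R$. By \cite{Ha} it is enough that the lower limit of the gaps be at least $\pi/R$.

On the sphere, the numbers $\pm\sqrt{k(k+n-1)}$ have gaps at least $1$. Write $\psi=\sum\psi_k$ as a sum of spherical harmonics, which by density we may take finite. Ingham's inequality at each point of $B_\eps$, followed by \eqref{spec}, gives
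\[
\int_{-L}^L\|\cos(t\Lambda)\psi\|^2_{B_\eps}dt\ge c\sum_k\|\psi_k\|_{B_\eps}^2\ge c\|e^{-K\Lambda}\psi\|^2 .
\]

On the ball, first expand $\psi$ in an orthonormal basis of spherical harmonics of the angular variable. The components stay orthogonal on $B_\eps$ for all $t$. For a component of degree $l$ the frequencies are $\pm j_{\nu,k}/R$, where $j_{\nu,k}$ are the positive zeros of the Bessel function $J_\nu$ and $\nu=l+\frac n2-1$. For $\nu\ge\frac12$, Sturm comparison gives $j_{\nu,1}\ge\pi$ and $j_{\nu,k+1}-j_{\nu,k}\ge\pi$. The only other case is $\nu=0$, where the gaps tend to $\pi$. So the same argument applies to every component with uniform constants, and the claim follows.

(iii). All balls here are centered at $x_0$. A geodesic segment of length $13\rho$ is minimizing, so it cannot lie in $\overline B_{6\rho}$. Hence, on the closed manifold $\M$, the set $\M\setminus\overline B_{6\rho}$ satisfies \eqref{W} with $K=0$ and $L=8\rho$. We apply \eqref{fold} on $\M$, with $r=4\rho$ and $m=2$, to a function $\psi'$ supported in $\overline B_{2\rho}$. Up to time $r$ its wave stays in $\overline B_{6\rho}$, and so agrees with the wave in $D$. With $\omega_1=D\setminus\overline B_{2\rho}$ we obtain
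\[
\|\psi'\|\le C\|\cos(r\Lambda)\psi'\|_{\omega_1}.
\]
For $\psi\in L^2(D)$ take $\psi'=\psi-\chi_{\omega_1}\psi$. This gives
\[
\|\psi\|\le C\big(\|\psi\|_{\omega_1}+\|\cos(r\Lambda)\psi\|_{\omega_1}\big),
\]
which is \eqref{fold} on $D$ with $m=2$. Since $\omega_1^\rho\subset\omega$, the two lemmas apply.
\end{proof}

\begin{remark}
In cases (i)--(iii) we have $\alpha=\frac12$. The same schedule therefore reaches every $z$ with $\|A^jz\|\le CC_*^j(j!)^p$ for some $p<2$, because the power series of $\cosh((b+1)\Lambda)z$ converges.
\end{remark}

\section{An arbitrary subdomain of the torus}

Small balls in $\mathbb T^n$, $n\ge2$, are missed by some geodesics, and the frequencies have no uniform gap. Instead of waves we use the Schr\"odinger group at the times $2\pi t/q$, with $t$ an integer and $q$ prime. At such times it acts through finitely many translations; this is the Talbot effect \cite{BK}. The point of the next lemma is that the number of times does not depend on $q$.

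The proof uses the Rado--Horn theorem \cite{Ho}: a finite family of vectors splits into two linearly independent families if every subfamily $Y$ has rank at least $|Y|/2$. The idea of deriving interpolation from such a splitting is borrowed from algebraic geometry; see \cite{NT}.

\begin{lemma}\label{learith}
Let $\omega_0\subset\mathbb T^n$ be a translate of $(0,\ell)^n$, $0<\ell\le1$. There is an integer $S\le C_n\ell^{-n}$ such that, for all sufficiently large primes $q$,
\begin{equation}\label{schr}
\|\psi\|\le e^{q^{n+2}}\sum_{t=0}^{2S}\|e^{2\pi\ii tA/q}\psi\|_{\omega_0},\qquad\psi\in L^2(\mathbb T^n).
\end{equation}
\end{lemma}

\begin{proof}
We may take $\omega_0=(0,\ell)^n$. Put
\[
\beta=13/\ell,\qquad S=\lceil12\beta^n\rceil,\qquad H=\lfloor\ell q/(4\pi)\rfloor,\qquad \mathbf e(x)=e^{2\pi\ii x/q}.
\]
For large $q$ we have $q/H\le\beta$ and $S\le q$. For $k\in\mathbb F_q^n$ and $a\in\mathbb F_q^*$, let $v_k^a$ be the vector with entries
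\[
\mathbf e\big(a(j\cdot k+t|k|^2)\big),\qquad j\in\{0,\dots,H-1\}^n,\quad0\le t<S,
\]
where $|k|^2=k\cdot k$. Write $v_k=v_k^1$.

\smallskip
{\it Step 1. For every $Y\subset\mathbb F_q^n$, the family $(v_k)_{k\in Y}$ has rank at least $\frac34|Y|$.}
Let $\Gamma^a$ be the Gram matrix of the vectors $v_k^a$, normalized to length one. Put $\kappa_H(x)=|H^{-1}\sum_{j=0}^{H-1}\mathbf e(jx)|^2$, and define $\kappa_S$ likewise. Then
\[
\sum_{x\in\mathbb F_q}\kappa_H(x)=\frac qH,\qquad \sum_{x\in\mathbb F_q}\kappa_S(x)=\frac qS,
\]
and $\kappa_H(x)\le\beta^2/(4x^2)$ for $0<|x|<q/2$. The substitution $k'=k+a^{-1}h$ gives
\begin{equation}\label{gram}
\sum_{k'\ne k}|\Gamma^a_{kk'}|^2=\sum_{h\ne0}\kappa_S\big(2h\cdot k+a^{-1}|h|^2\big)\prod_{i=1}^n\kappa_H(h_i).
\end{equation}

We average \eqref{gram} over $a$. If $|h|^2\ne0$ in $\mathbb F_q$, the arguments of $\kappa_S$ are distinct for distinct $a$, so its average is at most $2/S$. These $h$ contribute at most $2\beta^n/S\le\frac16$. If $h\ne0$ and $|h|^2=0$ in $\mathbb F_q$, then the representative of $h$ in $(-q/2,q/2)^n$ has a coordinate of modulus at least $\sqrt{q/n}$. Since $\kappa_S\le1$, these $h$ contribute at most $C_n\beta^{n+1}q^{-1/2}$. So for large $q$ the average is at most $\frac13$, for every $k$.

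Given a nonempty $Y$, there is therefore an $a$ such that the principal submatrix $\Gamma=\Gamma^a|_{Y\times Y}$ satisfies $\operatorname{tr}\Gamma^2\le\frac43|Y|$. Hence
\[
\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}\Gamma^2}\ge\frac34|Y|.
\]
The rank of $(v_k^a)_{k\in Y}$ does not depend on $a$, because $\mathbf e(1)\mapsto\mathbf e(a)$ defines an automorphism of the field $\mathbb Q(\mathbf e(1))$. This proves the assertion.

\smallskip
{\it Step 2. Interpolation.}
Fix $k_0$. Modulo $v_{k_0}$, a nonempty family indexed by $Y\not\ni k_0$ has rank at least $\frac34(|Y|+1)-1\ge\frac12|Y|$. By the Rado--Horn theorem, $\mathbb F_q^n\setminus\{k_0\}=Y_1\cup Y_2$, where each $Y_i\cup\{k_0\}$ indexes an independent family. Choose linear forms $b_i$ with $b_i(v_{k_0})=1$ and $b_i(v_k)=0$ for $k\in Y_i$. Then $k\mapsto b_1(v_k)b_2(v_k)$ is the indicator function of $k_0$. Thus the functions
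\[
k\mapsto\mathbf e(j\cdot k+t|k|^2),\qquad j\in\{0,\dots,2H-2\}^n,\quad0\le t\le2S,
\]
span all functions on $\mathbb F_q^n$.

Select $P=q^n$ of them that form the rows of an invertible matrix $U$. Its determinant is a nonzero algebraic integer. The $q-1$ Galois conjugates of the determinant have modulus at most $P!$, and their product is a nonzero integer. So $|\det U|\ge(P!)^{2-q}$. Cramer's rule gives $\|U^{-1}\|\le(P!)^{q-1}$. Hence $P^{1/2}\|U^{-1}\|\le P^{Pq}\le e^{q^{n+2}}$ for large $q$.

\smallskip
{\it Step 3. Return to the torus.}
Write $\psi=\sum_{k\in\mathbb F_q^n}\psi_k$, where $\psi_k$ collects the Fourier modes congruent to $k$ modulo $q$. Then
\[
(e^{2\pi\ii tA/q}\psi)(x+2\pi j/q)=\sum_k\mathbf e(j\cdot k+t|k|^2)\,\psi_k(x).
\]
With $j,t$ ranging as in Step 2, it follows that
\[
\sum_k|\psi_k(x)|^2\le\|U^{-1}\|^2\sum_{j,t}|(e^{2\pi\ii tA/q}\psi)(x+2\pi j/q)|^2 .
\]
Integrate over $x\in(0,2\pi/q)^n$. Each $|\psi_k|$ has period $2\pi/q$ in every variable, so the left side gives $P^{-1}\|\psi\|^2$. The translated cells on the right are disjoint and lie in $\omega_0$. This proves \eqref{schr}.
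\end{proof}

The multipliers in \eqref{schr} oscillate too fast for Lemma \ref{lemain} if $q$ is fixed. We therefore let $q$ grow slowly with the frequency. Put $\sigma=1/(8(n+2))$, and for each integer $s\ge0$ choose a prime $q_s\in[16^{\sigma s},2\cdot16^{\sigma s}]$.

\begin{lemma}\label{leglue}
Let $0\le t\le 2S$ and $\nu\in\{0,\dots,4\}$. There is a function $Z=Z_{\nu,t}$, continuous on $\Re\lambda\ge0$, holomorphic in the interior and bounded on $[0,\infty)$, with $|Z(\lambda)|\le C\exp(C|\lambda|^{1-\sigma/2})$, such that for all large $s\equiv\nu\pmod5$,
\begin{equation}\label{glue}
|Z(\mu^2)-e^{2\pi\ii t\mu^2/q_s}|\le Ce^{-c\mu},\qquad4^{s-1}\le\mu\le4^{s+2}.
\end{equation}
The constants do not depend on $s$.
\end{lemma}

\begin{proof}
Put $\tau_s=2\pi t/q_s$, $p_s=\lceil16^{(1-3\sigma/4)s}\rceil$ and $J_s=16^{(1-\sigma/2)s}$. Then
\[
\tau_s16^s=o(p_s),\qquad p_s=o(J_s),\qquad p_s,J_s\ge4^s .
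\]
Let $\xi=\xi_s=2^{-s}\lambda^{1/4}$, so that $|\arg\xi|\le\pi/8$. Define
\[
V_s(\lambda)=\sqrt{\frac{J_s}\pi}\int_{1/4}^8e^{-J_s(\xi-y)^2}dy,\qquad
P_s(\lambda)=\sum_{j<p_s}\frac{(\ii\tau_s\lambda)^j}{j!}.
\]
Let $Z$ be the sum of $V_sP_s$ over all $s\ge s_0$ with $s\equiv\nu\pmod 5$, where $s_0$ is large. We have
\[
|P_s(\lambda)|\le e^{\tau_s16^s}\max(1,|\xi|)^{4p_s}\le e^{Cp_s(1+|\xi|^2)},
\]
and Taylor's formula gives
\begin{equation}\label{taylor}
|P_s(\lambda)-e^{\ii\tau_s\lambda}|\le(e\tau_s\lambda/p_s)^{p_s}\le e^{-p_s},\qquad0\le\xi\le16 .
\end{equation}

Suppose that $|\xi|\notin(\frac1{16},64)$, or that $\xi$ is real and $\xi\notin(\frac18,16)$. Then $\Re(\xi-y)^2\ge c(1+|\xi|^2)$ for $\frac14\le y\le8$. In the first case this follows from $\Re(\xi-y)^2\ge|\xi|^2/\sqrt2-2y|\xi|+y^2$, and in the second it is immediate. In both cases, since $p_s=o(J_s)$ and $J_s|\xi|^2\ge|\lambda|^{1/2}$,
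\begin{equation}\label{tail}
|V_sP_s|\le e^{-cJ_s(1+|\xi|^2)}\le e^{-cJ_s-c|\lambda|^{1/2}}.
\end{equation}
So the series converges locally uniformly on the closed half plane.

For a given $\lambda$, at most ten indices $s$ are not covered by \eqref{tail}. For those, $|V_sP_s|\le e^{CJ_s}\le\exp(C|\lambda|^{1-\sigma/2})$. If $\lambda$ is real they satisfy $|V_sP_s|\le2$, by \eqref{taylor} and $0\le V_s\le1$. This proves both bounds on $Z$.

In the range of \eqref{glue} we have $\frac12\le\xi_s\le4$, so $0\le1-V_s\le2e^{-J_s/16}$. Every other index $s'\equiv\nu$ has $\xi_{s'}\notin(\frac18,16)$. Since $p_s,J_s\ge\mu/16$, estimate \eqref{glue} follows from \eqref{taylor} and \eqref{tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}(a), case (iv)]
Let $\omega_0$ be the cube of side $\ell=r/\sqrt n$ concentric with $B_r$. Put $\eps=r/6$ and $\omega_1=\omega_0^\eps$, so that $\omega_1^{2\eps}\subset\omega$. With $Q$ from \eqref{Q}, define
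\[
F_s(\mu)=\int_{4^s\le|y|\le4^{s+1}}Q(\mu-y)\,dy .
\]
This is an even Schwartz function with Fourier transform supported in $[-\eps,\eps]$. Uniformly in $s$, we have $0\le F_s\le C$, and $F_s\ge c$ on $[4^s,4^{s+1}]$. Also $F_s(\mu)\le Ce^{-c\sqrt\mu}$ for $\mu\ge0$ outside $[4^{s-1},4^{s+2}]$. Put $w_0(\lambda)=\exp(-\lambda^{3/16})$. By Lemma \ref{leglue}, for large $s$ and $\nu\equiv s\pmod5$,
\[
F_s(\mu)\,|Z_{\nu,t}(\mu^2)-e^{2\pi\ii t\mu^2/q_s}|\le Ce^{-c\sqrt\mu}\le Cw_0(\mu^2)\quad\text{for all }\mu\ge0 .
\]

Let $\Pi_s$ be the spectral projection on $4^s\le\Lambda<4^{s+1}$, and let
\[
\mathcal O(\psi)=\sum_{\nu=0}^4\sum_{t=0}^{2S}\|Z_{\nu,t}(A)\psi\|_{\omega_1}.
\]
Apply \eqref{schr} to $F_s(\Lambda)\psi$ with $q=q_s$, replace the exponentials by $Z_{\nu,t}(A)$, and use \eqref{local}. As $q_s^{n+2}\le C2^{s/2}$, we get for large $s$
\[
\|\Pi_s\psi\|\le C\|F_s(\Lambda)\psi\|\le e^{C2^{s/2}}\big(\mathcal O(\psi)+\|w_0(A)\psi\|\big).
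\]
On the range of $\Pi_s$ we have $w_0(A)\le\exp(-2^{3s/4})$. Choose $s_1$ so large that the preceding estimate holds for $s\ge s_1$ and
\[
\sum_{s\ge s_1}\exp(C2^{s/2}-2^{3s/4})\le\tfrac12.
\]
Let $\Phi_0$ be real, continuous, compactly supported and equal to $1$ on $[0,16^{s_1}]$. Summing over $s\ge s_1$, absorbing, and using \eqref{spec}, we find
\[
\|w_0(A)\psi\|\le\mathcal O(\psi)+2\|\Phi_0(A)\psi\|\le\mathcal O(\psi)+C\|\Phi_0(A)\psi\|_{\omega_1}.
\]

Now put $\alpha=1-\sigma/4$ and replace $\psi$ by $e^{-A^\alpha}\psi$. This gives \eqref{obs} with $b=2$, for the function $e^{-\lambda^\alpha}\Phi_0$ together with the real and imaginary parts on $[0,\infty)$ of the functions $e^{-\lambda^\alpha}Z_{\nu,t}$. The latter functions are $O(e^{-c|\lambda|^\alpha})$ on $\Re\lambda\ge0$, because $\Re\lambda^\alpha\ge\cos(\pi\alpha/2)|\lambda|^\alpha$ there. By the Laplace inversion formula they are Laplace transforms of bounded functions. So all our multipliers are admissible, and Lemma \ref{lemain} applies with $m=10(2S+1)+1\le C_nr^{-n}$.
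\end{proof}

\begin{remark}
The same conclusion holds for every nonempty open subset of the cube $(0,\pi)^n$ with the Dirichlet condition. One extends $u_0$ and $z$ to $\mathbb T^n$ as odd functions of each variable, applies case (iv), and takes the part of the solution that is odd in each variable.
\end{remark}

\section{Lower bounds for the number of values}

Fix a schedule $E_1,\dots,E_N$ and write $\Theta=(\Theta_1,\dots,\Theta_N)$. Suppose that $f_1,\dots,f_N\in L^2(D)$ drive some $u_0\in L^2(D)$ to $0$. Let $\eta\in L^2(D)$ be supported at distance at least $\delta>0$ from the supports of all the $f_i$. We call the meromorphic vector function
\[
G(\lambda)=\big(\langle(A-\lambda)^{-1}f_i,\eta\rangle\big)_{i=1}^N
\]
a \emph{row}. For $\Im\zeta>0$ one has $(A-\zeta^2)^{-1}=\frac\ii\zeta\int_0^\infty e^{\ii\zeta t}\cos(t\Lambda)\,dt$. Finite propagation speed therefore gives
\begin{equation}\label{decay}
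|G(\zeta^2)|\le Ce^{-\delta|\Im\zeta|},\qquad|\Im\zeta|\ge1 .
\end{equation}

\begin{lemma}\label{lerank}
The determinant of any $N$ rows vanishes identically. The rows may come from different choices of $u_0$, $f_i$ and $\eta$.
\end{lemma}

\begin{proof}
For one row, with trajectory $u$, put
\[
Y(\lambda)=\int_0^Te^{-\lambda(T-t)}\langle u(t),\eta\rangle\,dt .
\]
This function is entire and bounded on $\Re\lambda\ge0$. Since $\partial_tu=-Au-g$ and $u(T)=0$, integration by parts gives
\begin{equation}\label{Y}
Y(\lambda)=e^{-T\lambda}\langle(A-\lambda)^{-1}u_0,\eta\rangle-G(\lambda)\cdot\Theta(\lambda).
\end{equation}
By \eqref{decay} and \eqref{Y}, the function $e^{\delta\zeta/2}Y(\zeta^2)$ is bounded on the rays $\arg\zeta=\pm\pi/6$. It grows at most exponentially between them, so it is bounded there by the Phragm\'en--Lindel\"of theorem. Using \eqref{Y} again, we find
\[
G(\lambda)\cdot\Theta(\lambda)=O(e^{-\delta\xi/2})\quad\text{for }\lambda=(\xi+\ii)^2,\ \xi\to+\infty .
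\]

Let $\mathcal D$ be the determinant of $N$ rows, with a common $\delta$. The rows are bounded on this curve, so Cramer's rule gives $\mathcal D\,\Theta_i=O(e^{-\delta\xi/2})$ for each $i$. Since the $E_i$ form a partition, $\sum_i\Theta_i=(1-e^{-T\lambda})/\lambda$. Hence
\[
\mathcal D((\xi+\ii)^2)=O(\xi^2e^{-\delta\xi/2}),\qquad\xi\to+\infty .
\]
By \eqref{decay}, $\mathcal D(\zeta^2)$ is bounded and holomorphic on $\Im\zeta\ge1$. If it were not identically zero, then $\log|\mathcal D((\xi+\ii)^2)|/(1+\xi^2)$ would be integrable on $\mathbb R$; see \cite[Chapter III]{Ko}. The last estimate excludes this.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}(b)]
Suppose a schedule of size $2$ drives every datum to $0$ from $\omega$. This covers size $1$ too, since $E_2$ may be empty. Fix a ball $U\subset D$ at positive distance from $\omega$. For a real eigenfunction $\phi$, form a row with $u_0=\phi$ and $\eta=\chi_U\phi$. Note that $\langle\phi,\eta\rangle\ne0$ by \eqref{spec}.

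Let $\Pi_\nu$ be the projection on the eigenspace of the eigenvalue $\nu$, and put $c(\nu)=(\langle\Pi_\nu f_i,\eta\rangle)_{i=1,2}$. By the spectral theorem and \eqref{duh},
\begin{equation}\label{res}
G(\lambda)=\sum_\nu\frac{c(\nu)}{\nu-\lambda},\qquad c(\nu)\cdot\Theta(\nu)=e^{-T\nu}\langle\Pi_\nu\phi,\eta\rangle .
\end{equation}
In particular $G\not\equiv0$. By \eqref{decay}, $G$ is not rational, so $c(\nu)\ne0$ for infinitely many $\nu$. Choose such a $\nu$, different from the eigenvalue of $\phi$. Then $c(\nu)\cdot\Theta(\nu)=0$.

Form a second row $\widetilde G$ in the same way from an eigenfunction with eigenvalue $\nu$. By \eqref{res}, $\widetilde c(\nu)\cdot\Theta(\nu)\ne0$. So $c(\nu)$ and $\widetilde c(\nu)$ are linearly independent, and $\det(G,\widetilde G)$ has a double pole at $\nu$. This contradicts Lemma \ref{lerank}. The last assertion of (b) now follows from part (a).
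\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}(c)]
The upper bound is in part (a). We treat the three lower bounds together, with $R=\pi$ on the torus. Assume that the schedule, of size $N$, drives every datum to $0$ from $B_r$. On the sphere, assume this only for the datum $e^{x_1}\cos x_2$. We must show that $(N-1)r>R$.

\smallskip
{\it Step 1. Separation of variables.}
For each $k\ge1$ we define an eigenvalue $\lambda_k$, a datum $u_0^k$, and solutions $\varphi^k_\lambda$ of $(\Delta+\lambda)\varphi=0$ on $\{\rho<R\}$. Here $\rho$ is the distance to the center of $B_r$ on the sphere and on the ball. On the torus we center $B_r$ at $0$ and put $\rho=|x_1|$, $-\pi\le x_1\le\pi$.

On the ball, $\varphi^k_\lambda$ is the regular radial solution equal to $1$ at the center, $\lambda_k$ is the $k$th radial eigenvalue, and $u_0^k=\varphi^k_{\lambda_k}$.

On the torus, $\varphi^k_\lambda=\cos(\sqrt\lambda\,x_1)$, $\lambda_k=k^2$, and $u_0^k=\varphi^k_{\lambda_k}$.

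On the sphere, $\lambda_k=k(k+n-1)$, and $h_k=\Re(x_1+\ii x_2)^k$ is an eigenfunction with this eigenvalue. It equals $\sin^k\rho$ times a spherical harmonic of degree $k$ on $S^{n-1}$. Let $\varphi_\lambda^k=y(\rho)h_k$ be the regular solution with $y(0)=1$. For every $k$ take $u_0^k=e^{x_1}\cos x_2=\sum_{l\ge0}h_l/l!$.

In all three cases $\sqrt{\lambda_k}\sim\pi k/R$. For $j\ge k$ the function $\varphi^k_{\lambda_j}$ is an eigenfunction, and by orthogonality
\begin{equation}\label{tri}
\langle u_0^k,\varphi^k_{\lambda_j}\rangle=0\quad(j>k),\qquad\langle u_0^k,\varphi^k_{\lambda_k}\rangle\ne0 .
\end{equation}

The function $\varphi_\lambda^k$ is entire in $\lambda$, and we claim that
\begin{equation}\label{type}
|\varphi^k_\lambda|\le C_k\,e^{\rho|\Im\sqrt\lambda|}\quad\text{for }\rho\le r .
\end{equation}
Its radial factor solves $y''+\beta(\rho)y'+\zeta^2y=0$ with $y(0)=1$, $y'(0)=0$. On the sphere, $\beta=(2k+n-1)\cot\rho$ and $\zeta^2=\lambda-\lambda_k$. In the other two cases $\beta=(n-1)/\rho$ or $\beta=0$, and $\zeta^2=\lambda$. So $\beta$ is bounded below on $(0,r]$. Since $\big||\zeta|^2-\zeta^2\big|=2|\zeta||\Im\zeta|$, the energy $\mathcal E=|y'|^2+|\zeta|^2|y|^2$ satisfies
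\[
\mathcal E'=-2\beta|y'|^2+2\Re\big((|\zeta|^2-\zeta^2)y\overline{y'}\big)\le(C_k+2|\Im\zeta|)\mathcal E .
\]
As $\mathcal E(0)=|\zeta|^2$ and $|\Im\zeta|\le|\Im\sqrt\lambda|+\sqrt{\lambda_k}$, this gives \eqref{type}.

\smallskip
{\it Step 2. A matrix of entire functions of rank less than $N$.}
Let $f^k_1,\dots,f^k_N$, supported in $B_r$, drive $u_0^k$ to $0$. Put
\[
F^k(\lambda)=\big(\langle f_i^k,\varphi_\lambda^k\rangle\big)_{i=1}^N.
\]
By \eqref{duh} and \eqref{tri},
\begin{equation}\label{tri2}
F^k(\lambda_j)\cdot\Theta(\lambda_j)=0\quad(j>k),\qquad F^k(\lambda_k)\cdot\Theta(\lambda_k)\ne0 .
\end{equation}
Take $\eta^k=\chi_{\{\rho>r\}}\varphi^k_{\lambda_k}$. It is supported at positive distance from the compact supports of the $f_i^k$. By separation of variables,
\[
(A-\lambda)^{-1}\eta^k=a_k(\lambda)\varphi_\lambda^k\quad\text{on }\{\rho<r\},
\]
with $a_k$ meromorphic. The residue of the left side at $\lambda_k$ is a nonzero eigenfunction, so $a_k\not\equiv0$ by \eqref{spec}. By symmetry of the resolvent, $a_kF^k$ is a row. Lemma \ref{lerank} now shows that every $N\times N$ minor of the infinite matrix $(F^k_i)$ vanishes identically.

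\smallskip
{\it Step 3. Counting zeros.}
Let $\mathcal D$ be a minor of $(F^k_i)$ that is not identically zero and has the largest possible size $p$. By Step 2, $1\le p\le N-1$. Say that it is formed from $F^{k_1},\dots,F^{k_p}$.

Let $k>\max_l k_l$, and suppose $\mathcal D(\lambda_k)\ne0$. All minors of size $p+1$ vanish, so $F^k(\lambda_k)$ is a linear combination of the $F^{k_l}(\lambda_k)$. This contradicts \eqref{tri2}. Hence the entire function $\mathcal D(\zeta^2)$ vanishes at $\pm\sqrt{\lambda_k}$ for all large $k$. It thus has at least $(2R/\pi-o(1))x$ zeros in $|\zeta|\le x$.

The finitely many functions $f_i^{k_l}$ are supported in $\{\rho\le r'\}$ for some $r'<r$. By \eqref{type}, $|\mathcal D(\zeta^2)|\le Ce^{pr'|\Im\zeta|}$. Jensen's formula on $|\zeta|=x$ gives
\[
\frac{2R}\pi\,x\le\frac{2pr'}\pi\,x+o(x),\qquad x\to\infty .
\]
Therefore $R\le pr'<(N-1)r$, that is, $N\ge\lfloor R/r\rfloor+2$.
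\end{proof}

\begin{remark}
Consider more generally controls $\sum_{i=1}^m\theta_i(t)f_i(x)$ with arbitrary fixed $\theta_i\in L^1(0,T)$. Lemma \ref{lerank} is no longer available, but \eqref{tri2} and Step 3 still apply, with $p\le m$. In the setting of (ii), null control from $B_r$ thus needs $m\ge\lfloor R/r\rfloor+1$ terms. Theorem \ref{thmain}(a) attains this number with $\theta_i=\chi_{E_i}-\chi_{E_0}$.
\end{remark}

\end{document}
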